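# Convex Calibration Dimension Is Far from Additive over Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex calibration dimension of a loss matrix is the least number of real-valued outputs with which a convex surrogate can be calibrated for it. Ramaswamy and Agarwal bounded this quantity from both sides and asked for a characterization. Their lower bound is multiplied by at least $m$ when $m$ copies of a task, each with its own label, are solved together. We show that the dimension itself can behave very differently. For every $d$, we construct a loss matrix for which one task needs more than $d$ dimensions, while $m$ tasks need only $20m+O(1)$. Calibration is exact and holds for every joint distribution of the labels, and the lower bound covers all convex surrogates. Consequently, no lower bound that adds over tasks can determine the convex calibration dimension, even up to an arbitrary increasing function.

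**Keywords:** Statistical consistency, convex surrogates, calibrated surrogates, convex calibration dimension, multi-task prediction, direct sums.

## 1. Introduction

Many prediction problems consist of several tasks whose losses are added. The Hamming loss on $m$ bits, for example, is a sum of $m$ binary 0-1 losses. The obvious convex surrogate for such a problem gives each task its own block of outputs. For the Hamming loss, the bounds of Ramaswamy and Agarwal (2016) show that this is optimal.

One might expect it to be optimal always. Each task has its own label, and the marginal distributions of these labels can be varied independently, so there is no information for the tasks to share. In this paper we show that the expectation fails by an unbounded factor. Writing $\mathbf L^{\oplus m}$ for the sum of $m$ copies of $\mathbf L$, we construct for every $d$ a loss matrix with
$$\operatorname{CCdim}(\mathbf L)>d\qquad\text{and}\qquad \operatorname{CCdim}(\mathbf L^{\oplus m})\le 20m+d_0\quad\text{for all }m,$$
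where $d_0$ does not depend on $m$.

The explanation is that surrogate outputs serve two purposes. Some carry information about the label distribution, while others are needed only to make the surrogate convex. In our example many outputs of the second kind are necessary, but one set of them serves any number of tasks.

### 1.1 Related Work

Calibration was developed for binary and multiclass classification by Zhang (2004), Bartlett et al. (2006), and Tewari and Bartlett (2007). Ramaswamy and Agarwal (2016) treated general loss matrices and defined the convex calibration dimension. They bounded it above by the affine dimension of the matrix and below using feasible subspace dimensions.

Later work has sharpened and applied these bounds. Ramaswamy et al. (2018) gave a surrogate of logarithmic dimension for classification with a reject option. Finocchiaro et al. (2020) studied the dimension of polyhedral embeddings, and Finocchiaro et al. (2021) strengthened the lower bound using flats contained in level sets. Zhang (2026a,b) applied the feasible subspace bound to the multi-label $F_1$ and Jaccard losses, which are not sums over tasks. Nueve et al. (2024) solve one task with several low-dimensional surrogates, the reverse of the situation here. We know of no earlier example in which several tasks with separate labels need fewer dimensions together than apart.

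Our question is modeled on the direct sum problem in communication complexity (Feder et al., 1995). Several ideas in the proofs also have precedents. Superposing factors at separated scales resembles the deformed products of Amenta and Ziegler (1999). Estimating one statistic given another is conditional elicitation (see Frongillo and Kash, 2021). The dimension count in Lemma 13(iii) is the linear-dependence argument behind Theorem 16 of Ramaswamy and Agarwal (2016). The final contradiction in our lower bound is the standard bound on sign rank by shattering.

### 1.2 Contributions of this Paper

- We give calibrated convex surrogates of dimension $20m+O(1)$ for $m$ copies of any loss in a certain class (Theorem 7).
- We show that this class contains losses of arbitrarily large convex calibration dimension (Theorem 8).
- We deduce a limit on all lower bounds that add over tasks, including that of Ramaswamy and Agarwal (Theorem 9 and Corollary 10).

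### 1.3 Organization

Section 2 gives background, and Section 3 constructs the losses. Section 4 states the bounds and their consequences, and Section 5 concludes. Longer proofs are deferred to Section 6.

## 2. Preliminaries, Examples, and Background

### 2.1 Notation

We write $\Delta_n$ for the probability simplex, $|\cdot|$ for the Euclidean norm, and $B(a,r)$ for a closed ball. For a function $h$ on a finite set, $\|h\|$ is the supremum norm. For a differentiable, possibly vector-valued function $f$, let
$$\operatorname{Br}f(s,t)=f(t)-f(s)-Df(s)(t-s).$$
This is nonnegative when $f$ is convex.

### 2.2 Surrogates and Calibration

Let $\mathbf L\in\mathbb R_+^{n\times k}$ have columns $\ell_t$. A prediction $t$ is *optimal* for $p\in\Delta_n$ if it minimizes $p^\top\ell_t$. A convex surrogate of dimension $d$ is a map $\psi:\mathcal C\to\mathbb R_+^n$ with convex components, where $\mathcal C\subseteq\mathbb R^d$ is convex. It is *$\mathbf L$-calibrated* if there is a map $\operatorname{pred}:\mathcal C\to[k]$ such that, for all $p\in\Delta_n$,
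$$\inf\{p^\top\psi(u):\operatorname{pred}(u)\text{ is not optimal for }p\}>\inf_{u\in\mathcal C}p^\top\psi(u).$$
The least such $d$ is $\operatorname{CCdim}(\mathbf L)$. We add constants to bounded losses without comment to make them nonnegative. We also allow redundant columns, which do not affect $\operatorname{CCdim}$.

For $p\in\Delta_n$, take the differences $\ell_t-\ell_{t'}$ of optimal columns and restrict them to the support of $p$. Let $\operatorname{lb}(\mathbf L)$ be the largest dimension of their span over all $p$. Lemma 15 and Theorem 16 of Ramaswamy and Agarwal (2016) together say that $\operatorname{CCdim}(\mathbf L)\ge\operatorname{lb}(\mathbf L)$.

### 2.3 Sums of Losses

**Definition 1 (Sum of tasks).** The loss $\mathbf L^{\oplus m}$ has labels $y\in[n]^m$, predictions $t\in[k]^m$, and entries $\sum_i\ell_{y_it_i}$. The *amortized dimension* of $\mathbf L$ is
$$\operatorname{CCdim}^\infty(\mathbf L)=\lim_{m\to\infty}\operatorname{CCdim}(\mathbf L^{\oplus m})/m.$$

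**Lemma 2.** *The limit exists, and $\operatorname{lb}(\mathbf L^{\oplus m})\ge m\operatorname{lb}(\mathbf L)$. Moreover,*
$$\operatorname{lb}(\mathbf L)\le\operatorname{CCdim}^\infty(\mathbf L)\le\operatorname{CCdim}(\mathbf L).$$

*Proof.* A sum of calibrated surrogates on separate blocks of outputs is calibrated, because excess risks add. Hence $\operatorname{CCdim}(\mathbf L^{\oplus m})$ is subadditive in $m$, which gives the limit and the upper bound.

If $p$ attains $\operatorname{lb}(\mathbf L)$, then the differences of optimal columns have mean zero under $p$. Under $p^{\otimes m}$, those belonging to different tasks are therefore orthogonal, so the dimensions of their spans add. ∎

**Example 1 (0-1 loss).** For the $n$-class 0-1 loss, $\operatorname{lb}=\operatorname{CCdim}=n-1$. Thus $m$ tasks need exactly $m(n-1)$ dimensions. The case $n=2$ is the Hamming loss.

## 3. A Family of Loss Matrices

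Our losses ask for a point of a fine grid in $\mathbb R^3$, and each label assigns a smooth cost to such points. The individual costs need not be convex, but their average is convex whenever two groups of labels have equal probability.

### 3.1 Balanced Families

**Definition 3 (Balanced family).** A finite family of smooth functions $f_y:\mathbb R^3\to\mathbb R$ with signs $g_y\in\{-1,0,1\}$ is *balanced* if there are a ball $\mathcal B$ of radius greater than 2 centered at the origin, a polynomial $q$, and $\mu>0$ such that, for all $y$:

1. $\nabla^2f_y(a)\succeq(\mu+g_yq(a))I$ on $\mathcal B$;
2. $\nabla f_y(a)\cdot a>0$ at all points of $\mathcal B$ within distance 1 of its boundary.

Fix $\theta\in(0,\frac14)$ with $4\theta\max_{\mathcal B}|q|\le\mu/2$, and fix $F_0>\max_y\max_{\mathcal B}|f_y|$. For $\zeta>0$, the loss matrix $\mathbf L_\zeta$ has as predictions the grid points $t\in\mathcal B\cap\zeta\mathbb Z^3$ and two further symbols $\pm$. Its entries are
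$$\ell(y,t)=f_y(t),\qquad \ell(y,\pm)=F_0(1\mp2g_y/\theta).$$

Write $f_p=\sum_yp_yf_y$ and $g_p=\sum_yp_yg_y$. If $g_p=0$, only grid points are optimal. If $|g_p|\ge\theta$, only the symbol $\operatorname{sign}g_p$ is optimal.

If $|g_p|\le4\theta$, then $\nabla^2f_p\succeq(\mu/2)I$ on $\mathcal B$. In that case the minimizer $a^*(p)$ of $f_p$ on $\mathcal B$ is at distance more than 1 from the boundary. Every best grid point is within $O(\zeta)$ of $a^*(p)$, uniformly in $p$.

### 3.2 A Template

Fix $d\ge1$. Choose disjoint sets $S_1,S_2\subset B(0,\frac1{16})\subset\mathbb R^3$ of sizes $2d+3$ and $2^{2d+3}$, with no four points of $S=S_1\cup S_2$ coplanar. Choose signs $\sigma(s,t)\in\{+,-\}$ on $S_1\times S_2$ so that every sign vector occurs as a column. Put $\eta=10^{-4}|S|^{-2}$.

The next lemma provides, for each pair $(s,t)$, a function that nearly cancels the convexity of $|a|^2/2$ along the segment $[s,t]$. Only labels of sign $\sigma(s,t)$ will use that function.

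**Lemma 4.** *There are finite index sets $I_+,I_-$, each carrying a probability distribution of full support, and smooth compactly supported functions $w_i^\circ:\mathbb R^3\to\mathbb R$ such that:*

- *(a) Each of $I_\pm$ contains an index $0$ with $w_0^\circ=0$, and $\mathbf E\,w_i^\circ=0$ under each distribution.*
- *(b) For each $(s,t)\in S_1\times S_2$, some $i\in I_{\sigma(s,t)}$ satisfies $\nabla w_i^\circ(s)-\nabla w_i^\circ(t)=-(1-3\eta)(s-t)$.*
- *(c) For each quadratic monomial, some $w_i^\circ$ with $i\in I_+$ equals a positive multiple of it on $B(0,1)$.*
- *(d) There are pairwise disjoint, possibly empty sets $U_i$ with $\nabla^2w_i^\circ\succeq-(1-\frac52\eta)I$ on $U_i$ and $\nabla^2w_i^\circ\succeq-\frac\eta4I$ elsewhere.*

Fix an open ball $B$, centered at the origin, that contains $B(0,1)$ and all the supports. We now make room for smaller copies of the template.

**Lemma 5.** *For every $\delta\in(0,\frac14)$, there are a finite set $\Lambda\subset B(0,\frac12)$, a number $\rho\in(0,\delta]$, and smooth functions $w_i$ compactly supported in $B$ such that:*

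- *(a) Every point of $B(0,\frac12)$ is within $\delta$ of two distinct points of $\Lambda$.*
- *(b) The balls $c+\rho B$, $c\in\Lambda$, are disjoint subsets of $B$, and every $w_i$ is affine on each of them.*
- *(c) $|\nabla w_i-\nabla w_i^\circ|\le\delta$, and $\mathbf E\,w_i=0$ under each distribution.*
- *(d) $\nabla^2w_i\succeq-(1-2\eta)I$ on $U_i$ and $\nabla^2w_i\succeq-\frac\eta2I$ elsewhere.*

### 3.3 Repeating the Template at Many Scales

Let $\mathcal T$ be the tree of depth $T$ in which the children of each internal node are indexed by $\Lambda$. The root has center $0$ and scale $1$. If node $\nu$ has center $c_\nu$ and scale $\rho_\nu$, its child indexed by $c$ has center $c_\nu+\rho_\nu c$ and scale $\rho\rho_\nu$. Put
$$B_\nu=c_\nu+\rho_\nu B,\qquad w_{\nu,i}(a)=\rho_\nu^2\,w_i\big((a-c_\nu)/\rho_\nu\big).$$

Let $G=2+2\max_{i,a}|\nabla w_i^\circ(a)|$ and $X=2G+d+3$. Let $V$ be the vertex set of a tetrahedron in which every point of $B(0,X)$ has all barycentric coordinates in $[\frac18,\frac38]$. The *tree family* has three groups of labels:

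| Label $y$ | Sign $g_y$ | Cost $f_y(a)$ |
|---|---|---|
| $\omega^+\in I_+^{\mathcal T}$ | $+1$ | $\frac{1-\eta}4\lvert a\rvert^2+\sum_\nu w_{\nu,\omega^+_\nu}(a)$ |
| $\omega^-\in I_-^{\mathcal T}$ | $-1$ | $\frac{1-\eta}4\lvert a\rvert^2+\sum_\nu w_{\nu,\omega^-_\nu}(a)$ |
| $v\in V$ | $0$ | $\frac\eta2\lvert a\rvert^2-v\cdot a$ |

**Proposition 6.** *The tree family is balanced, with $\mathcal B\supset B$.*

*Proof.* The nodes whose balls contain a given point $a$ form a chain, and only the deepest of them can contribute to a Hessian at $a$. Let $m_\pm(a)$ be the least Hessian eigenvalue at $a$ among labels of sign $\pm1$. Since the sets $U_i$ are disjoint,
$$m_+(a)+m_-(a)\ge(1-\eta)-(1-2\eta)-\eta/2=\eta/2.$$
Condition 2 holds for a large enough ball $\mathcal B$. Choose a polynomial $q$ within $\eta/8$ of the continuous function $(m_+-m_-)/2$ on $\mathcal B$. Condition 1 then holds with $\mu=\eta/8$. ∎

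## 4. Amortized Convex Calibration Dimension

### 4.1 Upper Bound for Many Tasks

**Theorem 7.** *For every balanced family there is an integer $d_0$ such that, for all sufficiently small $\zeta$ and all $m$,*
$$\operatorname{CCdim}(\mathbf L_\zeta^{\oplus m})\le20m+d_0.$$

A single task can be made convex by lifting $a\in\mathbb R^3$ to a vector of $d_0$ monomials. For $m$ tasks, we add the $m$ lifts in the same $d_0$ coordinates, at geometrically decreasing scales. One extra coordinate per task cancels the leading interference between them.

### 4.2 Lower Bound for One Task

**Theorem 8.** *For every $d\ge1$ there are $\delta$ and $T$ such that the tree family satisfies $\operatorname{CCdim}(\mathbf L_\zeta)>d$ for all sufficiently small $\zeta$.*

The proof considers the gradient of the surrogate, at an optimal point, as a function of a random label. This gradient has only $d$ coordinates, so it is nearly independent of the label's entry at most nodes of the tree. At a suitable such node, convexity forces a matrix of rank at most $2d+2$ to have the sign pattern $\sigma$, which is impossible.

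### 4.3 Tightness of Additive Bounds

**Theorem 9.** *For every $d$ there are a loss matrix $\mathbf L$ and an integer $d_0$ such that $\operatorname{CCdim}(\mathbf L)>d$ and $\operatorname{CCdim}(\mathbf L^{\oplus m})\le20m+d_0$ for all $m$. In particular, $\operatorname{CCdim}^\infty(\mathbf L)\le20$.*

*Proof.* Combine Proposition 6 with Theorems 7 and 8. ∎

**Corollary 10.** *Let $\beta$ be any function on loss matrices with $\beta\le\operatorname{CCdim}$ and $\beta(\mathbf L^{\oplus m})\ge m\beta(\mathbf L)$. There is no increasing function $\Phi:\mathbb R\to\mathbb R$ such that $\operatorname{CCdim}(\mathbf L)\le\Phi(\beta(\mathbf L))$ for all $\mathbf L$.*

*Proof.* The assumptions give $\beta\le\operatorname{CCdim}^\infty$, so $\beta\le20$ on all the losses of Theorem 9. ∎

By Lemma 2, the corollary applies to the lower bound of Ramaswamy and Agarwal. It also applies to every improvement of that bound that still adds over tasks.

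## 5. Conclusion

The number of outputs needed for one task can be arbitrarily larger than the number needed per task when many copies are solved together. Any characterization of the convex calibration dimension must therefore account for a cost that is paid only once.

Our losses are extremely large, and our surrogates are poorly conditioned, so the result concerns dimension only. It remains open whether a large gap occurs for losses used in practice, and whether two tasks can cost nearly the same as one. Characterizing $\operatorname{CCdim}^\infty$ is another natural problem, to which Corollary 10 presents no obstacle.

## 6. Proofs

### 6.1 Proof of Lemma 4

Fix $(s,t)$ and let $e=(t-s)/|t-s|$. Choose a smooth function $k$ on $\mathbb R$ such that $k''$ is compactly supported in $(0,|t-s|)$ and
$$0\le k''\le1-\tfrac52\eta,\qquad \int k''=(1-3\eta)|t-s|.$$
Let $O$ be the open $\epsilon$-neighborhood of $[s,t]$, and let $U=\{a\in O:k''(e\cdot(a-s))\ne0\}$. The open segments are pairwise disjoint, so for small $\epsilon$ the sets $U$ are too.

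Let $\phi$ be smooth and Lipschitz, with $\phi=0$ on $(-\infty,0]$ and $\phi''>0$ on $(0,\infty)$. Define
$$\Phi(a)=\int_{|e'|=1}\phi\big(e'\cdot a-\max(e'\cdot s,\,e'\cdot t)-\epsilon/2\big)\,de'.$$
This function is smooth, convex and Lipschitz. It vanishes near $[s,t]$ and has positive definite Hessian outside $O$.

Take a smooth compactly supported $\chi$ that equals 1 on $O$. For large $A$, the function $-\chi(a)k(e\cdot(a-s))+A\Phi(a)$ satisfies (b). Its Hessian is at least $-(1-\frac52\eta)I$ on $U$ and is positive semidefinite elsewhere. Since the function is Lipschitz, multiplying it by a cutoff at a large radius $R$ introduces Hessian errors of only $O(1/R)$, far from $U$. This gives (d).

For (c), add small multiples of cut-off quadratic monomials. Finally, add to each index set the zero function and a small negative multiple of every function already present. All the added functions satisfy (d) with $U_i=\emptyset$, and suitable probabilities give (a). ∎

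### 6.2 Proof of Lemma 5

Choose $\Lambda$ satisfying (a). Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For small $r_0$ and large $A$, put $\chi_c(a)=\chi(A^{-1}\log(r_0/|a-c|))$ and
$$w_i(a)=w_i^\circ(a)-\sum_{c\in\Lambda}\chi_c(a)\operatorname{Br}w_i^\circ(c,a).$$
This operation is linear in $w_i^\circ$, makes $w_i$ affine near each $c$, and changes gradients by $O(r_0)$.

The $j$th derivatives of $\chi_c$ are $O(A^{-1}|a-c|^{-j})$ for $j=1,2$. Hence
$$\nabla^2w_i=\Big(1-\sum_c\chi_c\Big)\nabla^2w_i^\circ+O(1/A),$$
where the cutoffs have disjoint supports. This gives (c) and (d). Taking $\rho$ small gives (b). ∎

### 6.3 Proof of Theorem 7

We build the surrogate in four stages, using the following lemma.

**Lemma 11.** *Let $\mathcal C,\mathcal C'$ be compact and convex. Let each $\psi_y$ be continuous and strongly convex on $\mathcal C$, and let $u(p)$ minimize $p^\top\psi$. Let each $\psi'_y(u,u')$ be a supremum of smooth functions on $\mathcal C\times\mathcal C'$ whose $C^2$ norms are uniformly bounded and whose Hessians in $u'$ are uniformly positive definite.*

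*Then $\psi_y(u)+\beta\psi'_y(u,u')$ is strongly convex for small $\beta>0$. Its minimizer $(u_\beta,u'_\beta)$ under $p$ satisfies $u'_\beta=\arg\min p^\top\psi'(u_\beta,\cdot)$. As $\beta\to0$, this minimizer converges to $(u(p),\arg\min p^\top\psi'(u(p),\cdot))$, uniformly in $p$.*

*Proof.* The Hessian form of each smooth function is at least $c|du'|^2-C|du|^2$, with uniform $c,C>0$. For small $\beta$, the strong convexity of $\psi_y$ absorbs the negative term. Taking suprema preserves a common modulus of strong convexity.

Since $\psi'$ is bounded, $u_\beta\to u(p)$ uniformly. The unique minimizer in $u'$ is a continuous function of $(p,u)$ on a compact set, which gives the remaining claim. ∎

Labels are now tuples $y=(y_1,\dots,y_m)$. We write $p_i$ for the $i$th marginal of $p$.

**Stage 1: the signs ($m$ coordinates).** Use the loss $\sum_i(z_i-g_{y_i})^2$ on $[-1,1]^m$. Its minimizer is $z_i=g_{p_i}$.

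**Stage 2: the minimizers ($4m+d_0$ coordinates).** Choose a smooth $k\ge0$ with $k(z)=0$ for $|z|\le3\theta$ and $k(z)\ge\max_{\mathcal B}|q|$ for $|z|\ge4\theta$. For a single-task label $y$, put $f_{y,z}(a)=f_y(a)+k(z)|a|^2/2$. For $|z|\le1$, its Hessian is at least $(\mu/2+(g_y-z)q)I$ on $\mathcal B$. Taylor's formula gives
$$\operatorname{Br}f_{y,z}(s,t)\ge\tfrac\mu4|t-s|^2+(g_y-z)\Gamma(s,t),\tag{1}$$
where
$$\Gamma(s,t)=|t-s|^2\int_0^1(1-\tau)\,q(s+\tau(t-s))\,d\tau.$$

As $\Gamma$ is a polynomial, $\Gamma(s,t)=P(s)\cdot\chi(t)$ for polynomial maps $P,\chi:\mathbb R^3\to\mathbb R^{d_0}$. This defines $d_0$. Both $\Gamma$ and its $t$-gradient vanish at $t=s$, so
$$\Gamma(s,t)=P(s)\cdot\operatorname{Br}\chi(s,t).$$

Use coordinates $u=(a_1,\dots,a_m,c_1,\dots,c_m,b)$, with $a_i\in\mathbb R^3$, $c_i\in\mathbb R$ and $b\in\mathbb R^{d_0}$. For small $\epsilon>0$, map $\mathbf a\in\mathcal B^m$ to the point $\phi(\mathbf a)$ that has these coordinates $a_i$ and
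$$b=\sum_j\epsilon^{2j}\chi(a_j),\qquad c_i=P(a_i)\cdot r_i,\qquad\text{where } r_i=\sum_{j>i}\epsilon^{2j}\chi(a_j).$$
Let $n_{i,\mathbf a}$ be the gradient at $\phi(\mathbf a)$ of the function
$$u\mapsto\epsilon^{-2i}\Big[P(a_i)\cdot\Big(b-\sum_{j\le i}\epsilon^{2j}\chi(a_j)\Big)-c_i\Big].$$

For another point $\mathbf a'\in\mathcal B^m$, direct expansion gives
$$\begin{aligned}\epsilon^{2i}\,n_{i,\mathbf a}\cdot(\phi(\mathbf a')-\phi(\mathbf a))={}&\sum_{j\le i}\epsilon^{2j}P(a_i)\cdot\operatorname{Br}\chi(a_j,a'_j)\\&-\operatorname{Br}P(a_i,a'_i)\cdot r_i-(P(a'_i)-P(a_i))\cdot(r'_i-r_i).\end{aligned}$$
Multiply by $\epsilon^i$ and put $x_j=\epsilon^{3j/2}|a'_j-a_j|$. The term $j=i$ becomes $\epsilon^{3i}\Gamma(a_i,a_i')$. Each term $j<i$ becomes $O(\epsilon^{i-j}x_j^2)$. The last two terms become $O(\epsilon^2x_i^2)$ and $\sum_{j>i}O(\epsilon^{(j-i)/2}x_ix_j)$. For fixed $m$, we therefore have
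$$\epsilon^{3i}\,n_{i,\mathbf a}\cdot(\phi(\mathbf a')-\phi(\mathbf a))=\epsilon^{3i}\Gamma(a_i,a'_i)+O(\sqrt\epsilon)\sum_jx_j^2.\tag{2}$$

Define
$$V_{y,z}(\mathbf a)=\sum_i\epsilon^{3i}f_{y_i,z_i}(a_i),\qquad N_{y,z}(\mathbf a)=\sum_i\epsilon^{3i}\big[\nabla f_{y_i,z_i}(a_i)+(g_{y_i}-z_i)n_{i,\mathbf a}\big],$$
where $\nabla f_{y_i,z_i}(a_i)$ is placed in the coordinates $a_i$. By (1) and (2), we can fix $\epsilon$ and then $\mu'>0$ so that
$$V_{y,z}(\mathbf a')-V_{y,z}(\mathbf a)-N_{y,z}(\mathbf a)\cdot(\phi(\mathbf a')-\phi(\mathbf a))\ge\tfrac\mu8\sum_jx_j^2\ge\mu'|\phi(\mathbf a')-\phi(\mathbf a)|^2.\tag{3}$$

On a large ball, let
$$\psi'_y(z,u)=\max_{\mathbf a\in\mathcal B^m}\Big[V_{y,z}(\mathbf a)+N_{y,z}(\mathbf a)\cdot(u-\phi(\mathbf a))+\mu'|u-\phi(\mathbf a)|^2\Big].$$
By (3), the maximum at $u=\phi(\mathbf a)$ is attained by $\mathbf a$. So $N_{y,z}(\mathbf a)$ is a subgradient in $u$ at that point.

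Suppose $z_i=g_{p_i}$ for all $i$, and let $a_i$ minimize $\mathbf E_pf_{y_i,z_i}$ on $\mathcal B$. This point is interior, by condition 2. The expected subgradient at $\phi(\mathbf a)$ is then zero, so $\phi(\mathbf a)$ is the minimizer in $u$. In particular, its coordinate $a_i$ equals $a^*(p_i)$ whenever $|g_{p_i}|\le2\theta$. Append $\psi'$ using Lemma 11.

**Stage 3: the Hessians ($6m$ coordinates).** Append symmetric matrices $Z_i$ with the squared Frobenius loss $\sum_i\|Z_i-\nabla^2f_{y_i}(a_i)\|_F^2$.

**Stage 4: exact comparisons ($9m$ coordinates).** Let $\mathcal U$ be the compact set of pairs $(a,Z)$ such that $a\in\mathcal B$ is at distance at least $\frac12$ from the boundary and $\frac\mu4I\preceq Z\preceq CI$. Here $C$ strictly exceeds the norms of all Hessians of the $f_y$ on $\mathcal B$.

For a grid point $t$, let $E_t(a,Z)$ be $(t-a)^\top Z(t-a)/(2\zeta^2)$ minus the minimum of this expression over the grid. Divide the grid into eight classes according to $t/\zeta$ modulo 2. Two distinct points of one class have a grid point as their midpoint, so
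$$E_t+E_{t'}\ge\mu/4\quad\text{on }\mathcal U.\tag{4}$$

If $|g_{p_i}|\le2\theta$, Taylor's formula shows that every best grid point $t$ has $E_t=O(\zeta)$ at $(a^*(p_i),\nabla^2f_{p_i}(a^*(p_i)))$. Take $\zeta$ small enough that this is at most $\mu/64$. This choice does not depend on $m$.

Choose smooth functions $\beta_t(a,Z)$ that, on $\mathcal U$, equal 1 where $E_t\le\mu/16$ and 0 where $E_t\ge\mu/8$. For each task, append nine coordinates with squared loss. One has target $g_{y_i}$. The other eight have targets $\sum_t\beta_t(a_i,Z_i)f_{y_i}(t)$, with one sum for each class.

**Calibration.** Take the weights in Lemma 11 small enough. Then the following hold at the minimizer under any $p$:

- The last sign coordinate of task $i$ equals $g_{p_i}$ exactly.
- If $|g_{p_i}|\le2\theta$, then $(a_i,Z_i)$ is interior to $\mathcal U$, and every best grid point has $E_t<\mu/32$.
- In that case, by (4), the class coordinate of any $t$ with $E_t\le\mu/16$ equals $f_{p_i}(t)$ exactly.

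Predict for task $i$ as follows. If its last sign coordinate exceeds $3\theta/2$ in absolute value, output that sign. Otherwise, compare the symbols $\pm$ and the grid points with $E_t(a_i,Z_i)\le\mu/32$, reading their risks from the nine coordinates, and output a best one.

At all points close enough to the minimizer, this prediction is optimal. Strong convexity gives a positive excess risk outside that neighborhood. The surrogate is therefore calibrated, and its dimension is $20m+d_0$. ∎

### 6.4 Proof of Theorem 8

Suppose that a calibrated convex surrogate $\psi$ of dimension $d$ exists. The parameters $\delta$ and $T$ are chosen at the end of the proof, independently of $\psi$. Take $\zeta$ small enough that, when $g_p=0$, all optimal predictions are at distance less than $\rho^T/8$ from $a^*(p)$.

#### Distributions

Let $J=I_+\times I_-$ and $\Omega=J^{\mathcal T}$, with the product distribution $\pi$ from Lemma 4. Expectations are taken under $\pi$. An element $\omega\in\Omega$ is a pair of labels $(\omega^+,\omega^-)$.

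For $j=(i,i')\in J$, write $w_j=w_i+w_{i'}$, and define $w_j^\circ$ and $w_{\nu,j}$ likewise. Put $W_\omega=\sum_\nu w_{\nu,\omega_\nu}$. Then $\mathbf EW_\omega=0$ and $|\nabla W_\omega|\le2G$.

Let $\mathcal E$ be the space of pairs $\xi=(h,x)$, where $h:\Omega\to\mathbb R$ has mean zero and $x\in\mathbb R^3$. If $h\ge-1$ and $|x|\le X$, define $p(\xi)$ by giving each group of labels mass $\frac13$. The two signed groups follow the marginals of $(1+h)\pi$, and $V$ follows the barycentric coordinates of $x$. Then $g_{p(\xi)}=0$ and
$$3f_{p(\xi)}(a)=\tfrac12|a|^2+\mathbf E[hW_\omega(a)]-x\cdot a.\tag{5}$$

Let $F(u;\xi)=3p(\xi)^\top\psi(u)$, extended affinely to all of $\mathcal E$. Let $H(\xi)=\inf_uF(u;\xi)$, which is concave on the set $\mathcal E_0=\{\|h\|\le\eta,\ |x|\le X\}$.

**Lemma 12.** *We may replace $\psi$ by a smooth, strongly convex surrogate on $\mathbb R^d$ with the following property. If $\xi,\xi'\in\mathcal E_0$ and $|a^*(p(\xi))-a^*(p(\xi'))|\ge\rho^T/4$, then*
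$$2H\big((\xi+\xi')/2\big)>H(\xi)+H(\xi').\tag{6}$$

*Proof.* If (6) failed for the original surrogate, a minimizing sequence for the midpoint would be minimizing for both endpoints. Calibration would then give a prediction optimal for both, and there is none. The distributions involved form a compact subset of the relative interior of the simplex, where the optimal risk is continuous. So (6) holds with a uniform margin.

We may assume that $\mathcal C$ has interior in $\mathbb R^d$, by passing to its affine hull and adding unused coordinates. Exhaust the interior by increasing compact convex sets. The minimum risks over these sets are concave and converge pointwise to the optimal risk, hence uniformly on $\mathcal E_0$.

On one such set, each $\psi_y$ is Lipschitz and has a convex Lipschitz extension to $\mathbb R^d$. Add a large multiple of the distance to the set, mollify, and add a small multiple of $|u|^2$. This changes the minimum risks by an arbitrarily small amount, so (6) persists. ∎

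From now on we use only (6), and not calibration. The minimizer $u(\xi)$ of $F(\cdot;\xi)$ is unique, and $H$ is differentiable with tangent $F(u(\xi);\cdot)$ at $\xi$.

#### Pinnings

A surrogate may spend some of its dimensions on statistics that do not affect the optimal prediction. We remove these one at a time by partial maximization of $H$.

Let $\gamma_\nu(\omega)$ be the constant gradient on $B_\nu$ of the terms of $W_\omega$ that belong to strict ancestors of $\nu$. Put $\alpha_0=\min(\eta/(d+2),\,1/(4G))$. For $\alpha\le\alpha_0$, define
$$\Xi(\nu,\alpha)=\big\{(h,x):\|h\|\le\alpha,\ |x-c_\nu-\mathbf E[h\gamma_\nu]|\le\rho_\nu\big\}.$$
If $\nu'$ is a child of $\nu$, then $\Xi(\nu',\alpha)\subseteq\Xi(\nu,\alpha)$, because $\frac12+\rho+\alpha G\le1$.

For $r\le d+1$, an *$r$-pinning of width $\alpha$ at $\nu$* consists of directions $e_i=(h_i,x_i)\in\mathcal E$ and numbers $b_i$, for $1\le i\le r$, with two properties:

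- **(P1)** $\|h_i\|\le\alpha_0$ and $|x_i|\le1$, and the function $\mathbf E[h_iW_\omega(a)]-x_i\cdot a$ is constant on $B_\nu$.
- **(P2)** For each $\xi\in\Xi(\nu,\alpha)$, all maximizers in
$$\tilde H(\xi)=\max_{\tau\in[-1,1]^r}\Big[H\Big(\xi+\sum_i\tau_ie_i\Big)-\sum_i\tau_ib_i\Big]$$
lie in the open cube.

All the points appearing here lie in $\mathcal E_0$, and $\tilde H$ is concave. The root has a 0-pinning.

**Lemma 13.** *Given an $r$-pinning at $\nu$:*

- *(i) It is also a pinning of the same width at every descendant of $\nu$.*
- *(ii) Let $\tau$ be a maximizer for $\xi$, and let $u=u(\xi+\sum_i\tau_ie_i)$. Then $F(u;\cdot)$ has slope $b_i$ along $e_i$, and $F(u;\cdot)\ge\tilde H$ with equality at $\xi$.*
- *(iii) $r\le d$.*
- *(iv) If $|z|=\frac14$, then $\tilde H$ is not affine between $(0,c_\nu)$ and $(0,c_\nu+\rho_\nu z)$.*

*Proof.* Part (i) follows from the nesting of the sets $\Xi$ and $B_\nu$. In (ii), the slopes are the first-order conditions at the interior point $\tau$. The inequality then follows from $F(u;\cdot)\ge H$.

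For (iii), take $\xi,\tau,u$ as in (ii). If $r>d$, there is a nonzero direction for $\tau$ along which $\nabla_uF(u;\xi+\sum_i\tau_ie_i)\in\mathbb R^d$ remains zero. Along this direction, $u$ remains a minimizer, and the objective in (P2) is constant. Following it gives a maximizer on the boundary of the cube, contrary to (P2).

For (iv), shift each endpoint by $\sum_i\tau_ie_i$, using its own maximizer $\tau$. If $\tilde H$ were affine, (6) would fail for the shifted points. But by (5) and (P1), their target minimizers are $c_\nu$ and $c_\nu+\rho_\nu z$, so (6) applies. ∎

#### Influence

Fix a pinning. For each leaf below its node, with center $a$, choose $\tau$ and $u$ for the point $(0,a)$ as in Lemma 13(ii). For $\omega\in\Omega$, define
$$\xi(\omega)=\Big((1-\eta)\big(\mathbf 1_{\{\omega\}}/\pi(\omega)-1\big),\ a+(1-\eta)\nabla W_\omega(a)\Big)+\sum_i\tau_ie_i,$$
and put $N(\omega)=\nabla_uF(u;\xi(\omega))$. The mean of $\xi(\omega)$ is $(0,a)+\sum_i\tau_ie_i$, so $\mathbf EN=0$.

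Each $\xi(\omega)$ defines a probability distribution. More precisely,
$$F(\cdot;\xi(\omega))=(1-\eta)(\psi_{\omega^+}+\psi_{\omega^-})+Q_\omega,\tag{7}$$
where $Q_\omega$ is a nonnegative combination of the functions $\psi_y$. Only its coefficients on $V$ depend on $\omega$, and they vary by a factor of at most 3.

Call a node $\nu$ *influential* for the leaf if, for some open or closed half-space $A\subset\mathbb R^d$ and some $j\in J$,
$$|\mathbf P(N\in A\mid\omega_\nu=j)-\mathbf P(N\in A)|>\delta.$$

**Lemma 14.** *Each leaf has at most $K$ influential nodes, where the integer $K$ depends only on $d$, $\delta$ and the distribution on $J$.*

*Proof.* We use the covering bound for half-spaces (Dudley, 1978; Haussler, 1995). It states that for every $\epsilon>0$ there is $C(d,\epsilon)$ with the following property: for any probability measure on $\mathbb R^d$, there are $C(d,\epsilon)$ half-spaces such that every half-space differs from one of them by a set of measure at most $\epsilon$.

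Apply this to the law of $N$ with $\epsilon=\delta p_0/4$, where $p_0$ is the least probability on $J$. For each influential $\nu$, one of the covering half-spaces $A$ has
$$\operatorname{Var}\big(\mathbf P(N\in A\mid\omega_\nu)\big)\ge p_0\delta^2/4.$$
The entries $\omega_\nu$ are independent, so for each $A$ these variances sum over $\nu$ to at most $\frac14$. ∎

The main step is the following lemma.

**Lemma 15.** *For each $\alpha\in(0,\alpha_0]$ there is $\epsilon(\alpha)\in(0,\alpha/2]$, depending only on $\alpha$, $d$ and the template of Lemma 4, with the following property. Suppose that $\delta\le\epsilon(\alpha)$, that an internal node $\nu$ has an $r$-pinning of width $\alpha$, and that no child of $\nu$ has an $(r+1)$-pinning of width $\epsilon(\alpha)$. Then $\nu$ has a child such that $\nu$ is influential for every leaf below that child.*

*Proof.* Write $\epsilon=\epsilon(\alpha)$, to be taken small. Implied constants depend only on $\alpha$, $d$ and the template.

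Use local coordinates $(h,z)$, where $z=(x-c_\nu-\mathbf E[h\gamma_\nu])/\rho_\nu$, with norm $\max(\|h\|,|z|)$. Then $\Xi(\nu,\alpha)=\{\|h\|\le\alpha,\ |z|\le1\}$. Identify $a\in\mathbb R^3$ with $(0,a)$, and put
$$e_a(h)=\big(h,\ \mathbf E[h\nabla w^\circ_{\omega_\nu}(a)]\big),\qquad \Sigma_a(e)=2\tilde H(a)-\tilde H(a+e)-\tilde H(a-e).$$
Call $D$ a *regret function* if it is nonnegative on $\Xi(\nu,\alpha)$ and equals an affine function minus $\tilde H$. Every regret function is convex and has second differences $\Sigma$.

**Step 1: using the absence of a further pinning.** Let $\nu'$ be the child indexed by $c\in\Lambda$. The set $\Xi'=\Xi(\nu',\epsilon)$ is symmetric about $c$ and has radius $O(\epsilon)$.

Call $h$ *invisible* to $\nu'$ if its conditional mean is zero given the entries of $\omega$ in the subtree rooted at $\nu'$. For such $h$ with $\|h\|\le\alpha/4$, put $e=(h,\mathbf E[h\nabla w_{\omega_\nu}(c)])$. We claim that
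$$\Sigma_c(e)\le4\max_{c+e'\in\Xi'}\Sigma_c(e').\tag{8}$$

Take a regret function with $D(c)=0$. Let $n_1=\max D(c\pm e)$ and $n_0=\max_{\Xi'}D$. Changing the sign of $h$ if necessary, assume that $n_1=D(c+e)$.

For $\xi\in\Xi'$, consider $D(\xi+2\tau e)-n_1\tau$ on $[-1,1]$. All these points lie in $\Xi(\nu',\alpha)$. The value is at most $n_0$ at $\tau=0$ and at least $n_1$ at $\tau=-1$. It is at least $n_1-n_0$ at $\tau=1$, because $c+e$ is the midpoint of $\xi+2e$ and $2c-\xi$.

If $n_1>2n_0$, all minimizers in $\tau$ are therefore interior. In the original coordinates, $2e=(2h,\mathbf E[2h\gamma_{\nu'}])$, which satisfies (P1) at $\nu'$ by invisibility. Appending it would give an $(r+1)$-pinning of width $\epsilon$ at $\nu'$. Hence $n_1\le2n_0$, and (8) follows.

Now let $|a|\le\frac12$, and choose two children whose indices $c_1,c_2$ are within $\delta$ of $a$. Any mean-zero $h$ splits as $h_1+h_2$, where $h_2$ is its conditional mean given the first child's subtree. Then $h_i$ is invisible to child $i$, and $\|h_i\|\le2\|h\|$.

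For $\|h\|\le\alpha/32$, let $e^{(i)}$ be the direction in (8) associated with $4h_i$. Then
$$a+e_a(h)=\tfrac14(c_1+e^{(1)})+\tfrac14(c_2+e^{(2)})+\tfrac12a',\qquad |a'-a|=O(\epsilon).$$
Every regret function satisfies $D(c+e)\le2D(c)+\Sigma_c(e)$. Convexity and (8) now give
$$D(a+e_a(h))\le10\max\{D(\xi):\xi\text{ within }O(\epsilon)\text{ of }a\}.\tag{9}$$

**Step 2: two points control a whole region.** Fix a regret function $D$. For $A\subseteq B(0,\frac12)$, let
$$M(A)=\sup\{D(a+e_a(h)):a\in A,\ \|h\|\le\alpha/32\}.$$

By Lemma 4(a,c), there is a constant $\kappa\in(0,1)$ with the following property. For every symmetric $Z$ of operator norm at most $\kappa$, there is $h_Z$ with $\|h_Z\|\le\alpha/64$ and $e_a(h_Z)=(h_Z,Za)$ for all $|a|\le\frac12$. One obtains $h_Z$ by moving probability between the zero function and the quadratic functions at $\nu$.

Average the points $a+e_a(h+h_Z)$ and $a'+e_{a'}(h-h_Z)$. Taking $Z$ to be a scaled reflection, we can make $Z(a-a')$ any vector of length at most $\kappa|a-a'|$. Therefore
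$$D(h,z)\le M(\{a,a'\})\quad\text{if }\ \|h\|\le\tfrac{\alpha}{64}\ \text{ and }\ \Big|z-\tfrac{a+a'}2\Big|\le\tfrac\kappa2|a-a'|-G\|h\|.\tag{10}$$

Let $r_0$ be $\kappa/4$ times the least distance between points of $S$. Choose a constant $r_1\in(0,\alpha/64]$ with $3r_1\le r_0(\sqrt{1+\kappa^2}-1)$. Write
$$\mathcal K(o,\varrho)=\{\|h\|\le r_1/G,\ |z-o|\le\varrho\}.$$
For distinct $s,t\in S$ with midpoint $o$, (10) gives $D\le M(\{s,t\})$ on $\mathcal K(o,r_0+r_1)$.

For $r_0\le\varrho\le\frac7{16}$, apply (10) to the pairs $o+\varrho(n\pm\kappa n')/\sqrt{1+\kappa^2}$, where $n,n'$ are orthonormal. The choice of $r_1$ permits $z=o+(\varrho+2r_1)n$. By convexity, and then by (9) for small $\epsilon$,
$$\max_{\mathcal K(o,\varrho+2r_1)}D\le M(B(o,\varrho))\le10\max_{\mathcal K(o,\varrho+r_1)}D.$$
Put $\mathcal K=\mathcal K(0,\frac14)$. After $O(1)$ iterations we obtain
$$\max_{\mathcal K}D=O\big(M(\{s,t\})\big).\tag{11}$$

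**Step 3: the scale of a pair.** Suppose that the lemma fails. For each $s\in S$, choose a child within $\delta$ of $s$, and below it a leaf for which $\nu$ is not influential. Denote the objects attached to that leaf by $u_s$, $\xi_s(\omega)$, $N_s(\omega)$ and $Q_{s,\omega}$. By Lemma 13(ii), $D_s=F(u_s;\cdot)-\tilde H$ is a regret function that vanishes at a point within $O(\epsilon)$ of $s$.

Fix $(s,t)\in S_1\times S_2$, and let $\lambda=\max_{\mathcal K}(D_s+D_t)$. Lemma 13(iv) gives $\lambda>0$. Both $D_s$ and $D_t$ are $O(\lambda)$-Lipschitz on $\frac12\mathcal K$, so $D_s(s)$ and $D_t(t)$ are $O(\epsilon\lambda)$.

Write the affine function $\Delta=F(u_t;\cdot)-F(u_s;\cdot)$ as
$$\Delta(h,z)=\Delta_0+\mathbf E[hk]+v\cdot z,\qquad \mathbf Ek=0.$$
Since $|\Delta|\le\lambda$ on $\mathcal K$, the quantities $|\Delta_0|$, $|v|$ and $\mathbf E|k|$ are $O(\lambda)$. Hence so is each $|\mathbf E[k\mid\omega_\nu=j]|$. Put
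$$R=v\cdot(s-t)=D_t(s)+D_s(t)-D_s(s)-D_t(t).$$
Applying (11) and (9) to $(D_s+D_t)/2$ gives $\lambda\le C(R+\epsilon\lambda)$ for a constant $C$. Thus, for small $\epsilon$,
$$R>0\qquad\text{and}\qquad\lambda=O(R).$$

**Step 4: $k$ depends mainly on $\omega_\nu$.** Let $k'=k-\mathbf E[k\mid\omega_\nu]$. We show that
$$\mathbf E|k'|=O(\sqrt\epsilon\,R).\tag{12}$$

Take $h$ with $\mathbf E[h\mid\omega_\nu]=0$ and $\|h\|\le r_1/(16G)$. Then $e=e_a(h)=(h,0)$ does not depend on $a$. For $a\in[s,t]$, split $h$ as in Step 1. Convexity gives
$$\Sigma_a(e)\le\tfrac12\Sigma_a(e_a(2h_1))+\tfrac12\Sigma_a(e_a(2h_2)).$$
All the points involved lie in $\frac12\mathcal K$. By the Lipschitz bound, moving to the centers and directions used in (8) costs $O(\epsilon\lambda)$. The right side of (8) is also $O(\epsilon\lambda)$. Hence $\Sigma_a(e)=O(\epsilon\lambda)$.

Let $P(a)=\tilde H(a+e)-\tilde H(a-e)$. Apply midpoint concavity to the points $a+e$ and $a'-e$, and then to $a-e$ and $a'+e$. For $a,a'\in[s,t]$, this gives
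$$|P(a)-P(a')|\le2\,\Sigma_{(a+a')/2}\big((a'-a)/2\big)+O(\epsilon\lambda).$$
Sum over a partition of $[s,t]$ into $\lceil\epsilon^{-1/2}\rceil$ equal pieces. The slope of $\tilde H$ changes monotonically along the segment, by $O(\lambda)$ in total. Therefore $|P(s)-P(t)|=O(\sqrt\epsilon\lambda)$.

The values $D_s(s\pm e)$ are nonnegative and sum to $O(\epsilon\lambda)$. So $P(s)/2$ is within $O(\epsilon\lambda)$ of the slope of $F(u_s;\cdot)$ along $e$, and the same holds at $t$. It follows that $|\mathbf E[hk]|=O(\sqrt\epsilon\lambda)$. Taking $h$ to be a constant multiple of $\operatorname{sign}k'-\mathbf E[\operatorname{sign}k'\mid\omega_\nu]$ proves (12).

**Step 5: the gradient terms are small.** Define the mean-zero random variables
$$Y_s=-N_s\cdot(u_t-u_s),\qquad Y_t=-N_t\cdot(u_s-u_t).$$
Convexity of the functions in (7) gives
$$\begin{aligned}\operatorname{Br}F(\cdot;\xi_s(\omega))(u_s,u_t)&=\Delta(\xi_s(\omega))+Y_s(\omega)\ge0,\\ \operatorname{Br}F(\cdot;\xi_t(\omega))(u_t,u_s)&=-\Delta(\xi_t(\omega))+Y_t(\omega)\ge0.\end{aligned}\tag{13}$$
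Let $b_{st}(\omega)$ be the sum of these two quantities.

By Lemma 13(ii), $\Delta$ is constant along the pinned directions. The strict descendants of $\nu$ contribute $O(\rho\rho_\nu)$ to $\nabla W_\omega$. Hence, for $a\in\{s,t\}$,
$$\Delta(\xi_a(\omega))=\Delta_0+(1-\eta)k(\omega)+v\cdot\big(a+(1-\eta)\nabla w^\circ_{\omega_\nu}(a)\big)+O(\epsilon R).\tag{14}$$

Let $j_{st}\in J$ have the index from Lemma 4(b) in its component of sign $\sigma(s,t)$, and $0$ in its other component. Let $A_a$ be the conditional mean, given $\omega_\nu=j_{st}$, of the right side of (14) without its error term. Then $|A_a|=O(R)$, and
$$A_s-A_t=\big(1-(1-\eta)(1-3\eta)\big)R\in[0,4\eta R].$$

Put $Y'_s=Y_s+A_s+\eta R$ and $Y'_t=Y_t-A_t+\eta R$. By (12)–(14) and Markov's inequality, each is negative with probability $O(\sqrt\epsilon)$ given $\omega_\nu=j_{st}$. Since $\nu$ is not influential, the same bound holds unconditionally.

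Each of $Y'_s,Y'_t$ is also at least $-O(R)-|k'|$ everywhere. Its negative part therefore has expectation $O(\sqrt\epsilon R)$, which is at most $\eta R$ for small $\epsilon$. As $\mathbf E(Y'_s+Y'_t)\le6\eta R$, we obtain
$$\mathbf E|Y'_s|+\mathbf E|Y'_t|\le10\eta R.$$
Markov's inequality and the absence of influence now give, for every $j\in J$ and $a\in\{s,t\}$,
$$\mathbf P\big(|Y'_a|>R/100\ \big|\ \omega_\nu=j\big)\le1000\eta+2\delta\le1002\eta.\tag{15}$$
Whenever both $|Y'_s|$ and $|Y'_t|$ are at most $R/100$, equations (13) and (14) give
$$b_{st}(\omega)\ge0.9R\ \text{ if }\omega_\nu=(0,0),\qquad b_{st}(\omega)\le0.05R\ \text{ if }\omega_\nu=j_{st}.\tag{16}$$

**Step 6: a matrix of impossibly low rank.** Draw $\omega$ conditioned on $\omega_\nu=(0,0)$. Let $\omega^{st}$ be $\omega$ with that entry replaced by $j_{st}$. There are at most $|S|^2/4$ pairs $(s,t)$, and $1002\eta|S|^2<1$. By (15) and a union bound, we can fix one $\omega$ such that (16) holds at both $\omega$ and $\omega^{st}$ for every pair, each with its own $R$.

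For this $\omega$, put
$$B^\pm_{st}=\big(\nabla\psi_{\omega^\pm}(u_t)-\nabla\psi_{\omega^\pm}(u_s)\big)\cdot(u_t-u_s)\ge0.$$
By (7),
$$b_{st}(\omega)=(1-\eta)(B^+_{st}+B^-_{st})+Q,$$
where $Q\ge0$ is the contribution of $Q_{s,\omega}$ and $Q_{t,\omega}$.

Suppose that $\sigma(s,t)=+$. Then $\omega^{st}$ has the same negative label as $\omega$, so (7) also gives
$$b_{st}(\omega^{st})\ge(1-\eta)B^-_{st}+Q/3.$$
Together with (16), this yields
$$(1-\eta)(B^+_{st}-B^-_{st})\ge b_{st}(\omega)-3b_{st}(\omega^{st})>0.$$
The case $\sigma(s,t)=-$ is symmetric. Thus $B^+-B^-$ has the strict sign pattern $\sigma$.

Its $2d+3$ rows are linearly independent, because any nonzero combination of them is positive in a column whose signs agree with the coefficients. On the other hand, its entries have the form $(n_t-n_s)\cdot(u_t-u_s)$ with vectors $n_s,u_s\in\mathbb R^d$. Expanding this product shows that the rank is at most $2d+2$. This contradiction proves the lemma. ∎

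#### Completing the Proof

Define $\alpha_{r+1}=\epsilon(\alpha_r)$ for $0\le r\le d$, and set $\delta=\alpha_{d+1}$. Take $K$ from Lemma 14 and set $T=(d+1)(K+1)$. These choices depend only on $d$ and the template.

Let $r\le d+1$ be the largest integer such that some node of depth at most $r(K+1)$ has an $r$-pinning of width $\alpha_r$. Fix that node and pinning. Lemma 13(iii) gives $r\le d$. By maximality, no node of depth at most $(r+1)(K+1)$ has an $(r+1)$-pinning of width $\alpha_{r+1}$.

We can therefore apply Lemma 15 to the inherited pinning $K+1$ times, each time moving to the child that it supplies. Any leaf below the last child has $K+1$ influential nodes, contradicting Lemma 14. Hence $\operatorname{CCdim}(\mathbf L_\zeta)>d$. ∎
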